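# Subset Selection from Data Streams When Only Fair Sets Can Be Evaluated

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair submodular maximization asks for a set with exactly $k_i$ items from each of $l$ groups that maximizes a monotone submodular utility. Existing streaming algorithms for it return a fair set, but evaluate many unfair ones on the way. We ask what is achievable when *every evaluated set must be fair*, as when utility is measured by showing the set to users.

We prove that the optimal single-pass ratio is
$$\frac{3-\sqrt5}{2}\approx 0.382 .$$
For every fixed number of groups, a deterministic algorithm comes within $\varepsilon$ of this ratio while storing $O_{l,\varepsilon}(k\log k)$ items, where $k=\sum_i k_i$. For any quotas with $k$ large enough, exceeding it by $\varepsilon$ requires storing $\Omega(\varepsilon n/k^2)$ of the $n$ items. With $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes and $k+1$ stored items, we obtain $\frac12-\varepsilon$ for any number of groups, which is optimal with polynomially many queries. Finally, if the quotas are large and an evaluated set need only fill a fraction $\theta$ of each, the optimal single-pass ratio is $2/(2+\theta+\sqrt{4+\theta^2})$.

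## 1 Introduction

Choosing a few representatives of a large collection is commonly modeled as maximizing a monotone submodular function. Wang, Fabbri, and Mathioudakis [17] studied this task on streams whose items belong to disjoint groups, requiring exactly $k_i$ items from group $i$. They called it *fair submodular maximization* (FSM) and applied it to graph coverage and personalized recommendation. Their multi-pass algorithm MP-FSM has ratio $\frac12-\varepsilon$. So does their single-pass algorithm SP-FSM, provided its buffer is unlimited.

Both algorithms grow solutions from small sets and enforce the quotas in a post-processing step. Nearly all the sets they evaluate therefore violate the quotas. This is harmless when the utility is a formula. But when the utility of a slate of recommendations is measured by displaying it, each evaluation is itself a decision, subject to the same rule as the output. This leads to our question: *how well can FSM be solved in a stream if only fair sets may be evaluated?*

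The restriction hides marginal gains. An algorithm can see the net effect of exchanging two items, but cannot separate what the new item adds from what the old one takes away. For one group, the optimal offline ratio with polynomially many queries is $\frac12$ [5], and an algorithm of [3] achieves $\frac14$ in one pass. We know of no better single-pass ratio in this model, and of none for several groups.

Our contributions are the following.

- We define the model and give a lemma that accounts for the unobservable part of an exchange. (Section 3)
- We give MP-Swap, which matches the ratio (in expectation), pass bound, and memory bound of MP-FSM using only fair queries. (Section 4.1)
- We give SP-Swap, a deterministic single-pass $(\frac{3-\sqrt5}2-\varepsilon)$-approximation that stores $2^{\mathrm{poly}(l/\varepsilon)}\,k\log (2k)$ items, and we extend it to relaxed quotas. (Sections 4.2 and 4.3)
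- We prove that these single-pass ratios are optimal, even for randomized algorithms with unlimited computation. (Section 5)

## 2 Related Work

With an unrestricted oracle and one group, the optimal single-pass ratio is $\frac12$ [1, 8]. For matroids and near-linear memory, Feldman et al. [7] achieved $0.3178$. Hajiaghayi, Mittal, and Monemizadeh [9] proved this optimal for $k\,\mathrm{polylog}(n)$ bits, already when all quotas equal one. Some dependence on $l$ in our single-pass memory bound is therefore unavoidable. Huang et al. [10] achieved $\frac12-\varepsilon$ for matroids with $k^{O(k)}$ memory and an oracle restricted to independent sets. Their oracle accepts small sets, so marginal gains remain visible.

The closest model is that of Feige and Tennenholtz [5], who introduced queries of size exactly $k$, motivated by a firm that must always offer a full menu. They showed that polynomially many such queries give ratio $\frac12$, while $\frac{1+\varepsilon}2$ requires a number exponential in $\varepsilon k$. A recent preprint [16] also studies feasible queries, including bases and ranges of sizes. To our knowledge, neither work treats streams. The $\frac14$-competitive algorithm of Buchbinder, Feldman, and Schwartz [3] evaluates only sets of size $k$, so it fits our model when $l=1$. The constant $\frac{3-\sqrt5}2$ has appeared in a different streaming guarantee, for a submodular function minus a known linear cost under the standard oracle [12, 14].

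We borrow several techniques. MP-Swap uses descending thresholds [2, 17], subsampling [6], and a parameter that decreases as $1/t$ over rounds [11]. SP-Swap guesses the optimum as in [1] and handles small groups with the branching step of [10]. Its analysis uses virtual queues [13]. Our lower bound hides optimal items among decoys, as in [10, 15], and one component of its objective adapts the coverage functions of [8].

## 3 Problem Definition

Let $V=V_1\cup\dots\cup V_l$ be a partition of $n$ items, and let $k_1,\dots,k_l$ be positive integers with sum $k$. A set $S$ is *fair* if $|S\cap V_i|=k_i$ for all $i$. The utility $f$ is nonnegative, monotone, and submodular, and $\Delta(v|S)=f(S+v)-f(S)$. We fix an optimal fair set $O$ and assume $\mathrm{OPT}=f(O)>0$.

We use the element-store model of [10]. Items arrive in adversarial order and reveal only their group and position. An algorithm can query or output only items it currently stores, including the arriving one. A discarded item is unavailable for the rest of the pass. Our additional rule is that **the oracle returns $f(S)$ only when $S$ is fair**.

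We assume that the first $k$ items form a fair set $A$, which is otherwise arbitrary. Some such assumption is needed, since no query is possible until every group has appeared.

**Estimating the optimum.** Let $\mu$ be the maximum of $f(A)$ and the values $f(A-a_v+v)$ over the items $v\notin A$ seen so far, where $a_v$ is any item of $A$ in the group of $v$. By monotonicity, every seen item satisfies
$$f(\{v\})\le\mu\le \mathrm{OPT}. \tag{1}$$
After a full pass, submodularity also gives $\mathrm{OPT}\le k\mu$.

**Swaps.** Let $S$ be fair, and let $a\in S$ and $v\notin S$ be in the same group. The swap from $S$ to $S-a+v$ has *gain* and *loss*
$$g(v,a,S)=f(S-a+v)-f(S),\qquad \lambda(v,a,S)=f(S+v)-f(S-a+v).$$
Their sum is $\Delta(v|S)$, but only the gain can be observed.

Both of our analyses consider a finite process that holds one fair set at a time. It starts from a fair set $A$, and each step either performs a swap or returns to a set held earlier. Along the way it *retires* the items of $A$ one at a time, and an item of $A$ may leave the held set only after being retired. Any remaining items are retired at the end.

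Let $A_a$ be the set of items retired after $a$, and define the *cost* $c(a)=\Delta(a|A_a)$. Note that $c(a)$ is determined at the moment $a$ is retired. Let $U$ be the union of all sets held. Let $\Gamma$ and $L$ be the total gain and loss of all swaps performed, including those later undone.

**Lemma 1.** *For every such process:*

1. $\sum_{a\in A}c(a)\le f(A)$.
2. *If $a$ is unretired while $S$ is held, then $\lambda(v,a,S)\le c(a)$ for every $v\notin S$ in the group of $a$.*
3. $\mathrm{OPT}\le f(A)+\Gamma+L+\sum_{o\in O}\Delta(o|U)$.

*Proof.* The costs telescope to $f(A)-f(\varnothing)$, which gives the first claim. While $a$ is unretired, so is all of $A_a$. Hence $A_a\subseteq S-a+v$, and submodularity gives the second claim. A swap increases the value of the union of the sets held so far by at most $\Delta(v|S)=g+\lambda$. Thus $f(U)\le f(A)+\Gamma+L$, and the third claim follows from $\mathrm{OPT}\le f(U)+\sum_{o\in O}\Delta(o|U)$. ∎

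## 4 Our Algorithms

Both algorithms improve a fair set through swaps. In each analysis, only a fraction $x$ of the starting set is replaced, which limits the unobserved loss to about $xf(A)$. With many passes, $x$ can tend to zero. With one pass, the best choice is $x=\frac{\sqrt5-1}2$.

### 4.1 Multi-Pass Streaming Algorithm

MP-Swap works in rounds. Within a round, a threshold is halved from pass to pass. Each item of the round's starting set is retired the first time a swap removing it reaches the threshold. That swap is then performed with probability $x$.

```
Algorithm 1: MP-Swap (parameter ε in (0,1))
1  Compute μ in one pass;  S ← A
2  for t = 1, ..., ⌈6/ε⌉:
3      x ← 3/(t+2);  W ← S
4      for j = 1, ..., ⌈log₂(k/ε)⌉:
5          for each item v of a new pass:
6              while v ∉ S and some a ∈ W in v's group has g(v,a,S) ≥ μ/2^j:
7                  W ← W − a                        (retire a)
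8                  with probability x:  S ← S − a + v
9  return S
```

We first bound the approximation ratio and then the complexity.

**Theorem 2.** *MP-Swap returns a fair set $S$ with $\mathbb E f(S)\ge(\frac12-\varepsilon)\mathrm{OPT}$.*

*Proof.* Condition on the set $A'$ that starts round $t$, and apply Lemma 1 to this round. For $a\in A'$, let $g_a$ be the gain of the swap that caused its retirement, whether or not the swap was performed. Set $g_a=0$ if $a$ stays in $W$ throughout. Fix a group-preserving bijection $a\mapsto o_a$ from $A'$ to $O$. We claim that
$$\Delta(o_a|U)\le c(a)+2g_a+\varepsilon\mu/k. \tag{2}$$

This is trivial if $o_a\in U$. If $a$ is retired in the round's first pass, then $2g_a\ge\mu$ and (1) applies. Otherwise, consider the last pass that ends with $a\in W$, and let $\tau$ be its threshold. Since $o_a\notin U$, the while loop for $o_a$ ended with $g(o_a,a,S)<\tau$. Lemma 1(2) gives $\Delta(o_a|U)\le\Delta(o_a|S)\le\tau+c(a)$. Either $a$ is retired in the next pass and $\tau\le2g_a$, or this is the last pass and $\tau\le\varepsilon\mu/k$. This proves (2).

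Both $g_a$ and $c(a)$ are determined before the coin for $a$ is tossed. Hence $\mathbb E\Gamma=x\,\mathbb E\sum_a g_a$ and $\mathbb EL\le xf(A')$. Combining Lemma 1 with (2),
$$(1-\varepsilon)\mathrm{OPT}\le(2+x)f(A')+(1+2/x)\,\mathbb E\Gamma\le 2f(A')+\frac{3\,\mathrm{OPT}}{t+2}+(t+2)\,\mathbb E\Gamma .$$

Let $S_t$ be the set after round $t$, and let $d_t=(1-\varepsilon)\mathrm{OPT}-2\,\mathbb Ef(S_t)$. Removing the conditioning gives
$$d_t\le\frac t{t+2}\,d_{t-1}+\frac{6\,\mathrm{OPT}}{(t+2)^2}.$$
Therefore $(t+1)(t+2)d_t\le t(t+1)d_{t-1}+6\,\mathrm{OPT}$. Since $d_0\le\mathrm{OPT}$, induction yields $d_t\le6\,\mathrm{OPT}/(t+2)$. After the last round this is at most $\varepsilon\,\mathrm{OPT}$. ∎

**Theorem 3.** *MP-Swap queries only fair sets, makes $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes, stores $k+1$ items, and makes $O(k)$ queries per item in each pass.*

*Proof.* It stores only $S$ and the arriving item, since $W\subseteq S$. The while loop ends as soon as $S$ changes, so each $a\in W$ needs one test per item. The pass bound follows from lines 2 and 4. ∎

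By [5], the ratio $\frac12$ cannot be improved with polynomially many queries, even offline with one group.

### 4.2 Single-Pass Streaming Algorithm

SP-Swap keeps candidates that have one threshold per group and only ever remove items of $A$. Whenever a candidate has gained a small amount $\delta$, it branches into one child for every threshold vector. The branching depth is thus independent of $k$ and $n$.

Let $\varepsilon\le\frac1{10}$. For a guess $Z$ of the optimum, set
$$\gamma=\frac{\varepsilon^3}{16\,l},\qquad\delta=\frac{\varepsilon\gamma Z}{3l}.$$
Let $\mathcal T_Z$ be the set of vectors $\tau$ in which each $\tau_i$ is either $\infty$ or $j\delta/k_i$ for an integer $j$ with $0\le j\delta\le Z/\gamma$. A candidate is a triple $(S,\tau,b)$, where $b$ is its value at birth.

```
Algorithm 2: SP-Swap (parameter ε)
1  for each item v ∈ V_i arriving after A:
2      Update μ; the guesses are the powers of two in [μ, kμ/ε]
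3      Delete the candidates of guesses that left this range
4      For each new guess Z, create (A, τ, f(A)) for all τ ∈ T_Z
5      for each guess Z and each of its candidates (S, τ, b) with S∩A∩V_i ≠ ∅:
6          a ← the item of S∩A∩V_i maximizing g(v,a,S)     (fixed tie-breaking)
7          if g(v,a,S) ≥ τ_i:  S ← S − a + v
8          if b + δ ≤ f(S) ≤ Z:
9              replace the candidate by children (S, τ', f(S)), τ' ∈ T_Z,
               which start at the next item
10 return the best set among A and all candidates
```

For the analysis, fix the power of two $Z\in[\mathrm{OPT},2\,\mathrm{OPT})$. It becomes a guess once $\mu\ge\varepsilon Z/k$, which eventually happens, and it is never deleted. Let $O'$ be the set of items of $O\setminus A$ processed while $Z$ is a guess. By (1), for every $U\supseteq A$,
$$\sum_{o\in O\setminus O'}\Delta(o|U)\le\varepsilon Z. \tag{3}$$
Write $g(v,S)$ and $\lambda(v,S)$ for the gain and loss of the swap chosen in line 6. Since it maximizes the gain, it minimizes the loss.

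We find a good candidate by a random *walk* through the candidates of $Z$. The walk knows $O$ and exists only in the analysis. It follows one candidate along the stream, and it may *rewind* to that candidate's birth and continue with any sibling. Root candidates count as siblings. A rewind loses less than $\delta$ in value, and moves backward in the stream.

Fix $x\in(0,1-2\varepsilon)$ and put $\Lambda=8Z/\varepsilon^2$. Call group $i$ *large* if $k_i\ge1/\gamma$, and *small* otherwise. Each large group has a counter $Q_i$, initially $0$. The walk starts at the roots and proceeds in epochs.

**Epochs.** An epoch starts at the birth of the sibling with thresholds
$$\tau_i=\frac{\delta}{k_i}\Big\lceil\frac{\Lambda Q_i}\delta\Big\rceil\ \text{ for large groups},\qquad\tau_i=\infty\ \text{ for small groups}.$$
When the candidate branches, the walk follows the child with the same thresholds. In a large group, an item of $O'$ is *met* when the walk first reads it, and an item of $A$ is retired just before the walk first removes it.

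For a large group, let $k_is_i$ and $k_ir_i$ count its swaps and its newly met items in the current epoch. The epoch ends as soon as one of the following holds, in this order of priority:

1. The stream is exhausted. The walk stops.
2. The next item is an unmet $o\in O'$ from a small group. The walk rewinds and takes the special step below.
3. Some large group has $s_i\ge\gamma$ or $r_i\ge\gamma$. The walk rewinds.

After each epoch, we update $Q_i\leftarrow\max\{0,\,Q_i+s_i-xr_i\}$. A threshold thus rises when its group swaps faster than $x$ times the rate at which its optimal items are met.

**Special step for $o\in V_i$.** Let $S$ be the set held after rewinding, and let $\hat g_o=\delta\lfloor\max\{0,g(o,S)\}/\delta\rfloor$. If $\hat g_o>0$, consider the sibling with $\tau_i=\hat g_o$ and all other thresholds infinite. It exists because $k_i\hat g_o\le Z/\gamma$. It makes its first swap no later than at $o$, gains at least $\hat g_o\ge\delta$, and branches at once.

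Retire an item $a_o\in A\cap V_i$. It is the item this swap would remove, if the swap exists and that item is unretired. Otherwise it is any unretired item of $A\cap V_i$. Then, if $\hat g_o>0$, follow the sibling through its swap with probability $x$. In every case, $o$ now counts as met.

Group $i$ has at most $k_i$ special steps, so an unretired item is always available for one. A special step never passes another unmet item, since all items of $O'$ before $o$ have been met.

Let $\Gamma_i$ and $L_i$ be the total gain and loss of the walk's swaps in group $i$, including undone swaps. All gains are nonnegative. The next lemma shows that the counters stay small.

**Lemma 4.** *The walk is well defined and has at most $3l/\gamma$ epochs. For each large group $i$:*

1. *At any time when $m$ items of $O'\cap V_i$ have been met, the walk has made at most $xm+2\varepsilon k_i$ swaps in the group.*
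2. $x\sum_{\text{epochs}}k_ir_i\tau_i\le\Gamma_i+2\varepsilon Z/l$.

*Proof.* We show by induction that all counters are at most $\varepsilon$. Suppose this holds at the start of an epoch. Its threshold vector then belongs to $\mathcal T_Z$, since $\Lambda\varepsilon+\delta\le Z/\gamma$.

By the update rule, earlier epochs contain at most $xm+\varepsilon k_i$ swaps in group $i$. Every epoch has $s_i,r_i\le\lceil\gamma k_i\rceil/k_i\le2\gamma\le\varepsilon$. So claim 1 holds throughout the current epoch. In particular, over all epochs up to this one, $\sum s_i\le1$ and $\sum r_i\le1$.

Each large group has therefore ended at most $2/\gamma$ epochs, and each small group fewer than $1/\gamma$. There have been at most $3l/\gamma$ epochs, so the rewinds have lost at most $\varepsilon Z$ in total. The held set has value at most $\mathrm{OPT}$, so the total gain so far is at most $\mathrm{OPT}+\varepsilon Z\le2Z$.

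If $Q_i'$ is the updated counter, then
$$(Q_i')^2\le Q_i^2+2Q_i(s_i-xr_i)+2\gamma(s_i+r_i).$$
Every swap in group $i$ gains at least $\Lambda Q_i/k_i$, so the group's gain so far is at least $\Lambda\sum Q_is_i$. Summing the last display over the epochs so far shows that this gain is at least
$$\frac\Lambda2(Q_i^{\rm new})^2+x\Lambda\sum Q_ir_i-2\gamma\Lambda, \tag{4}$$
where $Q_i^{\rm new}$ is the counter after the current epoch. It follows that $(Q_i^{\rm new})^2\le4Z/\Lambda+4\gamma\le\varepsilon^2$, completing the induction.

Claim 2 follows from (4) at the final epoch, because $k_i\tau_i\le\Lambda Q_i+\delta$, $2\gamma\Lambda=\varepsilon Z/l$, and $\delta\le\varepsilon Z/l$. ∎

The walk is a process of the kind in Lemma 1. Let $C_i=\sum_{a\in A\cap V_i}c(a)$. For $0\le y<k_i$, let $c_i(y)$ be the $(\lfloor y\rfloor+1)$-th smallest cost in $A\cap V_i$. Define
$$I_i=\int_0^{(x+2\varepsilon)k_i}c_i(y)\,dy\ \text{ for large groups},\qquad I_i=xC_i\ \text{ for small groups},$$
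and let $I=\sum_iI_i$. This quantity bounds the losses of the swaps performed, and also $x$ times the losses of the swaps offered by optimal items.

**Lemma 5.** *For every $x\in(0,1-2\varepsilon)$, the output $S^*$ of SP-Swap satisfies*
$$f(S^*)\ge\frac{x\,\mathrm{OPT}+f(A)}{1+x}-\mathbb EI-8\varepsilon\,\mathrm{OPT}.$$

*Proof.* We first show that every group satisfies
$$\mathbb EL_i\le\mathbb EI_i,\qquad x\,\mathbb E\!\!\sum_{o\in O'\cap V_i}\!\!\Delta(o|U)\le\mathbb E[\Gamma_i+I_i]+\frac{2\varepsilon Z}l. \tag{5}$$

*Large groups.* Suppose the walk has made at most $y<k_i$ swaps in the group. Then one of the $\lfloor y\rfloor+1$ cheapest items of $A\cap V_i$ is unretired. Line 6 minimizes the loss, so Lemma 1(2) gives $\lambda(v,S)\le c_i(y)$ for every $v\in V_i\setminus S$. There are at most $(x+2\varepsilon)k_i$ swaps in total, and hence $L_i\le I_i$.

Now let $o$ be the $j$-th met item of the group. If it is swapped in, then $\Delta(o|U)=0$. Otherwise $g(o,S)<\tau_i$. In both cases, Lemma 4(1) gives
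$$\Delta(o|U)\le\tau_i+c_i\big(2\varepsilon k_i+x(j-1)\big)\le\tau_i+\frac1x\int_{2\varepsilon k_i+x(j-1)}^{2\varepsilon k_i+xj}c_i(y)\,dy,$$
where $\tau_i$ is the threshold when $o$ is met. Summing over $j$ and applying Lemma 4(2) proves (5).

*Small groups.* At the special step for $o$, Lemma 1(2) gives $\lambda(v,S)\le c(a_o)$ for every $v\in V_i\setminus S$. Thus
$$\Delta(o|U)\le\Delta(o|S)\le\hat g_o+\delta+c(a_o),$$
and the swap of that step, if performed, loses at most $c(a_o)$. Both $\hat g_o$ and $c(a_o)$ are determined before the coin is tossed, and the items $a_o$ are distinct. Hence $\mathbb E\Gamma_i\ge x\,\mathbb E\sum_o\hat g_o$ and $\mathbb EL_i\le x\,\mathbb EC_i$. Since $k_i\delta\le\varepsilon Z/l$, this proves (5).

Multiplying Lemma 1(3) by $x$ and substituting (3) and (5), we get
$$x\,\mathrm{OPT}\le xf(A)+(1+x)\,\mathbb E[\Gamma+I]+3\varepsilon Z.$$
Every outcome of the walk ends at a surviving candidate of value at least $f(A)+\Gamma-\varepsilon Z$. The algorithm returns the best candidate, so $f(S^*)\ge f(A)+\mathbb E\Gamma-\varepsilon Z$. Together with $Z<2\,\mathrm{OPT}$, these two inequalities give the lemma. ∎

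We can now state the ratio and the complexity of SP-Swap.

**Theorem 6.** *For all quotas, SP-Swap returns a fair set of value at least $(\frac{3-\sqrt5}2-10\varepsilon)\mathrm{OPT}$.*

*Proof.* Take $x=\frac{\sqrt5-1}2$, so that $\frac1{1+x}=x$ and $\frac x{1+x}=\frac{3-\sqrt5}2$. Each $c_i$ is nondecreasing, so $I_i\le(x+2\varepsilon)C_i$. Lemma 1(1) then gives $I\le(x+2\varepsilon)f(A)$. In Lemma 5, the terms $xf(A)$ cancel. ∎

**Theorem 7.** *SP-Swap is deterministic, makes one pass, and queries only fair sets. The number of stored items and the number of queries per item are both at most*
$$2^{O(l^3\varepsilon^{-4}\log(l/\varepsilon))}\,k\log(2k).$$

*Proof.* There are $O(\log\frac k\varepsilon)$ guesses, and $|\mathcal T_Z|=(l/\varepsilon)^{O(l)}$. By line 8, any line of descent branches at most $Z/\delta=48l^2/\varepsilon^4$ times. Each candidate stores $k$ items and makes at most $k$ queries per arrival. ∎

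### 4.3 SP-Swap with Relaxed Quotas

Trial sets may be held to a looser rule than the output. Fix $\theta\in(0,1]$ with every $\theta k_i$ an integer, and suppose the oracle accepts any $S$ with $\theta k_i\le|S\cap V_i|\le k_i$ for all $i$. Let $x_\theta$ be the positive root of $x^2+\theta x=1$, and define
$$\rho_\theta=\frac{x_\theta}{1+x_\theta}=\frac2{2+\theta+\sqrt{4+\theta^2}}.$$
This decreases from $\frac12$ as $\theta\to0$ to $\frac{3-\sqrt5}2$ at $\theta=1$.

We replace $(1-\theta)k_i$ items of each $A\cap V_i$ by *blanks*, which are artificial items that never affect $f$. We then run SP-Swap, feeding it the displaced items first. Every query is admissible once its blanks are deleted. At the end, we fill any remaining blanks with unused items of the original $A$.

**Theorem 8.** *If $\varepsilon\le\theta/10$ and every $k_i\ge16l/\varepsilon^3$, this algorithm returns a fair set of value at least $(\rho_\theta-10\varepsilon/\theta)\mathrm{OPT}$.*

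*Proof.* Take $x=x_\theta$. Then $1-x=\theta\rho_\theta>2\varepsilon$, so Lemma 5 applies. All groups are large. Blanks have cost zero, so the nondecreasing function $c_i$ vanishes on $[0,(1-\theta)k_i)$. Therefore
$$I_i\le\frac{x+2\varepsilon-(1-\theta)}\theta\,C_i=\Big(\frac1{1+x}+\frac{2\varepsilon}\theta\Big)C_i .$$
Lemmas 1(1) and 5 give the result. ∎

## 5 A Matching Lower Bound

We now show that Theorems 6 and 8 are tight. The bound holds for a more permissive oracle that answers on every stored set of size at least $\theta k$. Fair queries are covered by $\theta=1$.

The instance hides optimal items in two ways. One optimal item is worth as much as the whole initial set, but arrives while all admissible queries return the same value. Each of the others has the same marginal gain as the decoys that arrive with it.

Fix any quotas with $k\ge3$, and set
$$x=x_\theta,\qquad K=k-1,\qquad\eta=K^{-1/2},\qquad\kappa=\frac1{(1+x)^2K}.$$
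For $1\le t\le K+1$, let $w_t=1-(1-\eta)(t-1)/K$ and $u_t=w_t^{1/(1+x)}$.

After $A$, the stream presents blocks $B_0,\dots,B_K$ of $N$ items each. Every block lies in one group, and group $i$ receives $k_i$ blocks. In each block $B_t$, a uniformly random item $o_t$ is *hidden*. All other items are *ordinary*.

The utility is $f=f_0+f_1$, where
$$f_0(S)=\begin{cases}\kappa\theta k&\text{if }o_0\in S,\\ \kappa\min\{\theta k,\ |S\cap(A\cup B_0)|\}&\text{otherwise,}\end{cases}
\qquad f_1(S)=\int_0^1\Big(1-\prod_{v\in S}\big(1-p_v(u)\big)\Big)du .$$
Here $p_v=0$ for $v\in A\cup B_0$. For $t\ge1$ and ordinary $v\in B_t$, we set
$$p_v=\Big(1-\frac{u_{t+1}}{u_t}\Big)\mathbf 1_{(0,u_t]},\qquad p_{o_t}=\mathbf 1_{(u_{t+1},u_t]}.$$
The function $f_0$ is a truncated additive function, and $f_1$ is a probabilistic coverage function. Hence $f$ is monotone and submodular. Let $\bar f=\bar f_0+\bar f_1$ be the function obtained by treating every item as ordinary.

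**Lemma 9.** *The construction has the following properties.*

1. $\mathrm{OPT}\ge1+\theta/(1+x)^2-K^{-1/4}$.
2. *Every $S$ with $|S|\le k$ has $\bar f(S)\le(x^2+k/K)/(1+x)^2$.*
3. *If $S\subseteq A\cup B_0\cup\dots\cup B_t$ has size at least $\theta k$ and contains none of $o_0,\dots,o_{t-1}$, then $f(S)=\bar f(S)$.*

*Proof.* The hidden items form a fair set of value $\kappa\theta k+1-u_{K+1}$, and $u_{K+1}\le\eta^{1/2}$. This proves the first claim.

For the second, let $n_t=|S\cap B_t|$ and $z(u)=\sum_{t=1}^K n_t\ln(u_t/u_{t+1})\mathbf 1_{(0,u_t]}(u)$. Then $\bar f_1(S)=\int_0^1(1-e^{-z(u)})\,du$. The tangent to the concave function $1-e^{-z}$ at $z=-x\ln u$ gives
$$1-e^{-z}\le1-u^x+xu^x\ln u+u^xz .$$
Integrating over $u$,
$$\bar f_1(S)\le\frac{x^2}{(1+x)^2}+\frac1{(1+x)^2}\sum_{t=1}^K n_t\,w_t\ln\frac{w_t}{w_{t+1}}.$$
Since $w_{t+1}\ge\eta$, we have $w_t/w_{t+1}\le1+1/(\eta K)=1+\eta$. Therefore
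$$w_t\ln\frac{w_t}{w_{t+1}}\le\frac{w_t}{w_{t+1}}\cdot\frac{1-\eta}K\le\frac1K .$$
Each item of $B_1\cup\dots\cup B_K$ thus adds at most $\kappa$ to this bound, and each other item adds at most $\kappa$ to $\bar f_0$. The second claim follows.

For the third claim with $t=0$, both functions equal $\kappa\theta k$. This is the only place where the restriction on queries is used. For $t\ge1$, only the case $o_t\in S$ needs proof. The product $\prod_{v\in S-o_t}(1-p_v)$ is constant on $(0,u_t]$. The hidden and ordinary versions of $p_{o_t}$ are both supported there, and both have integral $u_t-u_{t+1}$. So they have the same marginal gain. ∎

**Theorem 10.** *Consider a randomized single-pass algorithm that stores at most $M$ items and queries only sets of size at least $\theta k$. For any quotas with $k\ge3$ and any $N$, there is an instance with $n=k(N+1)$ on which its output satisfies*
$$\mathbb Ef(S)\le\Big(\rho_\theta+O(k^{-1/4})+\frac{kM}N\Big)\mathrm{OPT}.$$
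*In particular, once $k\ge C\varepsilon^{-4}$ for an absolute constant $C$, ratio $\rho_\theta+\varepsilon$ requires $M=\Omega(\varepsilon n/k^2)$.*

*Proof.* Fix the algorithm's random bits and run it on $\bar f$. This run is independent of the positions of the hidden items. It holds at most $M$ items of $B_t$ when that block ends. So with probability at least $1-kM/N$, every $o_t$ has been discarded by the end of its block.

On this event, every query of the run satisfies the hypothesis of Lemma 9(3), with $t$ the current block. By induction on the queries, the run on $f$ is identical. Its output contains no hidden item, so $f(S)=\bar f(S)$. Lemma 9 gives
$$\frac{f(S)}{\mathrm{OPT}}\le\frac{1+x^2}{(1+x)^2+\theta}+O(k^{-1/4}).$$
From $\theta x=1-x^2$ we get $x\big((1+x)^2+\theta\big)=(1+x)(1+x^2)$, so the first term equals $\rho_\theta$.

Outside this event, $f(S)\le\mathrm{OPT}$. The value of $\mathrm{OPT}$ does not depend on the hidden positions, so averaging yields a fixed instance with the stated bound. ∎

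## 6 Conclusion

We studied streaming FSM when the quotas apply to every evaluated set. The ratio $\frac12-\varepsilon$ of MP-FSM survives with the same pass and memory bounds. In one pass, with memory independent of the stream length, the optimal ratio is exactly $\frac{3-\sqrt5}2$, and for large quotas it rises along the curve $\rho_\theta$ as the rule is relaxed.

SP-Swap is a theoretical algorithm, since its memory is exponential in $\mathrm{poly}(l/\varepsilon)$. We leave open whether one pass with fair queries and memory polynomial in $k$ achieves any constant ratio when the number of groups is unbounded.
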